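# A short proof of the convergence of the intermixed iteration for the general split variational inequality problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Saechou and Kangtunyakarn proved that an intermixed iteration converges strongly for a solvable general split variational inequality problem with inverse strongly monotone operators in Hilbert spaces. We give a short, self-contained proof of their theorem. Each step of the iteration is a contraction, and each ball about the proposed limit is invariant under all sufficiently late steps, so the distance from the iterates to that ball tends to zero. With the same step sizes as theirs, the proof allows all contraction constants below $1$ and requires only $\beta_n\to0$ and $\sum\alpha_n\beta_n=\infty$ of the control sequences in $(0,1]$.

2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J25.

*Key words and phrases.* Split variational inequality problem, intermixed iteration, averaged mapping, invariant ball.

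## 1. INTRODUCTION

In what follows, $H,H_1,H_2$ are real Hilbert spaces, the sets $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed and convex, and $A,B:H_1\to H_2$ are bounded and linear. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, $P_K$ for the metric projection onto $K$, and $F(T)$ for the fixed point set of $T$. We also put
$$VI(K,G)=\{x\in K:\langle Gx,y-x\rangle\ge0\text{ for all }y\in K\}.$$

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$. Censor, Gibali and Reich [2] replaced its two constraints by variational inequalities. Saechou and Kangtunyakarn [3] added a second linear operator, obtaining the *general split variational inequality problem*. For mappings $A_C$ and $A_Q$, its solution set is
$$\Phi=\{x\in VI(C,A_C):Ax,Bx\in VI(Q,A_Q)\}.$$

**Definition 1.1.** *A mapping $T:H\to H$ is*

(i) *a $\rho$-contraction, where $0\le\rho<1$, if $\|Tx-Ty\|\le\rho\|x-y\|$ for all $x,y$, and nonexpansive if this holds with $\rho=1$;*

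(ii) *$\alpha$-inverse strongly monotone ($\alpha$-ism), where $\alpha>0$, if $\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2$ for all $x,y$;*

(iii) *averaged if there is $c>0$ such that, for all $x,y$,*
$$\|Tx-Ty\|^2+c\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2.\tag{1.1}$$

Halpern's iteration [4] approximates a fixed point by adding a vanishing pull towards an anchor, and Moudafi's viscosity method [5] replaces the anchor by a contraction. In the intermixed algorithm of Yao, Kang and Li [6], two sequences supply each other's anchors. The version in [3] is as follows.

**Algorithm 1.** *Let $A_C:H_1\to H_1$ be $\alpha_C$-ism and $A_Q:H_2\to H_2$ be $\alpha_Q$-ism. Let $L=\max\{\|A\|^2,\|B\|^2\}$, the larger of the spectral radii of $A^*A$ and $B^*B$ (if $A=B=0$, take any $L>0$). Choose $\lambda_C\in(0,2\alpha_C)$, $\lambda_Q\in(0,2\alpha_Q)$ and $a\in(0,1/L)$, and put*
$$R=I-P_Q(I-\lambda_QA_Q),\qquad M=\tfrac12(A^*RA+B^*RB),\qquad T=P_C(I-\lambda_CA_C)(I-aM).$$
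*Given $\rho$-contractions $f,g:H_1\to H_1$, numbers $\alpha_n,\beta_n\in(0,1]$ and points $x_1,y_1\in C$, define*
$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(\beta_nf(y_n)+(1-\beta_n)Tx_n\big),\\ y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_C\big(\beta_ng(x_n)+(1-\beta_n)Ty_n\big).\end{cases}\tag{1.2}$$

We take $A_C$ and $A_Q$ on the whole spaces because (1.2) may evaluate them outside $C$ and $Q$. This loses no generality (Remark 3.1). The main result of [3] is the following.

**Theorem 1.1.** (See [3, Theorem 3.2]) *In Algorithm 1, suppose that $\Phi\ne\emptyset$, $\rho<\frac12$, $\alpha_n,\beta_n\in(0,1)$, and*

(i) *$\beta_n\to0$ and $\sum\beta_n=\infty$;*

(ii) *$\bar\theta\le\alpha_n\le\theta$ for all $n$, with constants $\bar\theta,\theta>0$;*

(iii) *$\sum|\alpha_{n+1}-\alpha_n|<\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.*

*Then $x_n\to x^*$ and $y_n\to y^*$, where $x^*=P_\Phi f(y^*)$ and $y^*=P_\Phi g(x^*)$.*

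The proof in [3] has six steps. It bounds the iterates, shows that successive differences and several residuals vanish, establishes a limit superior inequality, and applies Xu's lemma on real sequences [7] to a recursion for the squared errors.

The shortest alternative we know is to adapt the theory of Halpern's iteration for averaged or strongly nonexpansive mappings, where conditions like (iii) are known to be unnecessary [8, 9, 10, 11]. The closest argument to ours is that of Aoyama and Toyoda [11, Lemmas 3.3 and 4.7], who work in Banach spaces. They bound the orbit and derive a recursion for the squared errors. They prove a limit superior inequality twice, first along indices supplied by Maingé's lemma [12] and then along the whole sequence, and apply Xu's lemma. To pass from anchors to contractions, they compare two orbits following Suzuki [13] and apply Xu's lemma again.

We replace this analysis of the orbit by one fact about a single step, Lemma 2.4. No preliminary bound on the iterates, estimate of their residuals, recursion for squared errors, or lemma of Xu or Maingé is needed. Invariance of *large* balls is the usual way to bound such iterations. Our observation is that arbitrarily *small* balls about the limit are eventually invariant too, and that this already gives convergence.

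We have not found this argument in the literature, although its ingredients are classical. Lemma 2.4 combines the strong nonexpansiveness of Bruck and Reich [14], used as in [11] where the distance to the limit fails to decrease, with an inner product estimate of the kind Browder [15] used for the implicit scheme.

Section 2 proves the lemmas, including the standard ones. Section 3 proves Theorem 1.1 under weaker hypotheses. Sections 4 and 5 give special cases and examples.

## 2. PRELIMINARIES

For a nonempty closed convex set $K\subset H$, the point $p=P_Ku$ is characterized by
$$p\in K\quad\text{and}\quad\langle u-p,q-p\rangle\le0\quad\text{for all }q\in K.\tag{2.1}$$
In particular, $VI(K,G)=F(P_K(I-\lambda G))$ for $\lambda>0$.

Expanding the first square shows that (1.1), for a given $c\ge0$, says exactly that $I-T$ is $\frac{1+c}2$-ism. Thus
$$\begin{aligned}T\text{ is nonexpansive}&\iff I-T\text{ is }\tfrac12\text{-ism},\\ T\text{ is averaged}&\iff I-T\text{ is }\kappa\text{-ism for some }\kappa>\tfrac12.\end{aligned}\tag{2.2}$$

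**Lemma 2.1.** (See [16]) *The projection $P_K$ is averaged. So is $I-\lambda G$ when $G$ is $\alpha$-ism and $0<\lambda<2\alpha$, and so is a composition of averaged mappings.*

*Proof.* Adding (2.1) for $(u,q)=(x,P_Ky)$ and $(y,P_Kx)$ shows that $I-P_K$ is $1$-ism. Also, $\lambda G$ is $\frac\alpha\lambda$-ism. So (2.2) gives the first two claims.

If $S$ and $T$ satisfy (1.1) with a common $c$, put $r=(I-T)x-(I-T)y$ and $s=(I-S)Tx-(I-S)Ty$. Then
$$\|x-y\|^2-\|STx-STy\|^2\ge c(\|r\|^2+\|s\|^2)\ge\tfrac c2\|r+s\|^2,$$
which is (1.1) for $ST$. □

**Lemma 2.2.** (See [16]) *Let $T:H\to H$ be nonexpansive. Then $F(T)$ is closed and convex. If $x_k\rightharpoonup q$ and $x_k-Tx_k\to0$, then $q\in F(T)$.*

*Proof.* Put $G=I-T$. By (2.2), every $q\in F(T)$ satisfies $\|Gx\|^2\le2\langle Gx,x-q\rangle$ for all $x$, and taking $x=q$ gives the converse. Each of these inequalities defines a closed convex set of points $q$. For the second claim,
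$$\|Gx_k-Gq\|^2\le2\langle Gx_k-Gq,x_k-q\rangle\to0,$$
so $Gq=0$. □

The fixed point identity in the next lemma is [3, Lemma 2.5]. The use of averaged mappings for split problems follows Byrne [17].

**Lemma 2.3.** *If $\Phi\neq\emptyset$, then the mapping $T$ of Algorithm 1 is averaged and $F(T)=\Phi$.*

*Proof.* By Lemma 2.1 and (2.2), $U=P_C(I-\lambda_CA_C)$ is averaged and $R$ is $\frac12$-ism. For $x,y\in H_1$, put $r=RAx-RAy$ and $s=RBx-RBy$. Since $Mx-My=\frac12(A^*r+B^*s)$,
$$\begin{aligned}\tfrac2L\|Mx-My\|^2\le\|r\|^2+\|s\|^2&\le2\langle r,Ax-Ay\rangle+2\langle s,Bx-By\rangle\\&=4\langle Mx-My,x-y\rangle.\end{aligned}\tag{2.3}$$
So $M$ is $\frac1{2L}$-ism, and $I-aM$ and $T=U(I-aM)$ are averaged by Lemma 2.1.

By (2.1), $\Phi=\{x:Ux=x,\ RAx=RBx=0\}\subset F(T)$. Conversely, let $Tx=x$ and take $p\in\Phi$. As $Up=p$ and $Mp=0$, inequality (1.1) for $I-aM$ gives
$$\|x-p\|^2\le\|(I-aM)x-p\|^2\le\|x-p\|^2-c\|aMx\|^2.$$
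Hence $Mx=0$, and so $Ux=Tx=x$. Now (2.3) with $y=p$ gives $RAx=RBx=0$. □

The following lemma is the key to the proof.

**Lemma 2.4.** *Let $T:H\to H$ be averaged with $F(T)\ne\emptyset$. Let $u\in H$, $p=P_{F(T)}u$ and $0\le\delta<\varepsilon$. Then there is $t_0>0$ such that, for all $t\in(0,t_0)$ and $x,v\in H$,*
$$\|x-p\|\le\varepsilon\ \text{ and }\ \|v-u\|\le\delta\quad\Longrightarrow\quad\|tv+(1-t)Tx-p\|\le\varepsilon.$$

*Proof.* Translate so that $p=0$. If the claim fails, there are $t_k\to0$ in $(0,1)$ and points $x_k,v_k$ with $\|x_k\|\le\varepsilon$ and $\|v_k-u\|\le\delta$ such that $w_k=t_kv_k+(1-t_k)Tx_k$ has norm greater than $\varepsilon$. Passing to a subsequence, assume that $x_k\rightharpoonup q$. We have
$$\|Tx_k\|\le\|x_k\|\le\varepsilon<\|w_k\|\qquad\text{and}\qquad w_k-Tx_k\to0,$$
so all three norms tend to $\varepsilon$. Then (1.1) with $y=0$ gives $x_k-Tx_k\to0$. Hence $w_k\rightharpoonup q$, and $q\in F(T)$ by Lemma 2.2. By (2.1), $\langle u,q\rangle\le0$.

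The number $\|w_k\|^2$ is a convex combination of $\langle v_k,w_k\rangle$ and $\langle Tx_k,w_k\rangle$, and the latter is smaller than $\|w_k\|^2$. Therefore
$$\|w_k\|^2\le\langle v_k,w_k\rangle\le\langle u,w_k\rangle+\delta\|w_k\|.$$
In the limit, $\varepsilon^2\le\langle u,q\rangle+\delta\varepsilon\le\delta\varepsilon$, contrary to $\delta<\varepsilon$. □

## 3. MAIN RESULTS

Conditions (i) and (ii) of Theorem 1.1 give $\sum\alpha_n\beta_n\ge\bar\theta\sum\beta_n=\infty$. That theorem is therefore contained in the following one.

**Theorem 3.1.** *In Algorithm 1, with any $\rho\in[0,1)$, suppose that $\Phi\ne\emptyset$ and*
$$\beta_n\to0,\qquad\sum_{n=1}^\infty\alpha_n\beta_n=\infty.\tag{3.1}$$
*Then exactly one pair $(x^*,y^*)$ satisfies $x^*=P_\Phi f(y^*)$ and $y^*=P_\Phi g(x^*)$, and we have $x_n\to x^*$ and $y_n\to y^*$.*

*Proof.* Give $H_1\times H_1$ the complete norm $\|(x,y)\|=\max\{\|x\|,\|y\|\}$. By Lemmas 2.2 and 2.3, $T$ is averaged and $\Phi=F(T)$ is closed and convex. The mapping $(x,y)\mapsto(P_\Phi f(y),P_\Phi g(x))$ is a $\rho$-contraction, so it has a unique fixed point $z^*=(x^*,y^*)$.

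Write (1.2) as $z_{n+1}=S_nz_n$, where $z_n=(x_n,y_n)$ and $S_n$ is the self-mapping of $H_1\times H_1$ given by the right-hand sides. Since $P_C$ and $T$ are nonexpansive, $S_n$ is a contraction with constant
$$1-\alpha_n+\alpha_n(\beta_n\rho+1-\beta_n)=1-\gamma_n,\qquad\text{where }\gamma_n=(1-\rho)\alpha_n\beta_n.$$
Fix $\varepsilon>0$, and let $D$ be the closed ball of radius $\varepsilon$ about $z^*$.

**Step 1.** *There is $N$ such that $S_n(D)\subset D$ for all $n\ge N$.*

For $(x,y)\in D$ we have $\|x-x^*\|\le\varepsilon$ and $\|f(y)-f(y^*)\|\le\rho\varepsilon$. Apply Lemma 2.4 with $u=f(y^*)$, $p=x^*$ and $\delta=\rho\varepsilon$. Since $\beta_n\to0$, for all large $n$,
$$\|\beta_nf(y)+(1-\beta_n)Tx-x^*\|\le\varepsilon\qquad\text{for every }(x,y)\in D.$$
This bound is preserved by applying $P_C$, which fixes $x^*$, and then by taking a convex combination with $x$. So the first coordinate of $S_n(x,y)$ is within $\varepsilon$ of $x^*$. The same argument with $u=g(x^*)$ and $p=y^*$ treats the second coordinate.

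**Step 2.** *The distance from $z_n$ to $D$ tends to zero.*

For $n\ge N$ and $d\in D$, Step 1 gives
$$\operatorname{dist}(z_{n+1},D)\le\|S_nz_n-S_nd\|\le(1-\gamma_n)\|z_n-d\|.$$
Take the infimum over $d$ and iterate. Since $\sum\gamma_n=\infty$,
$$\operatorname{dist}(z_{n+1},D)\le\operatorname{dist}(z_N,D)\prod_{k=N}^n(1-\gamma_k)\to0.$$

Thus $\limsup_n\|z_n-z^*\|\le\varepsilon$. As $\varepsilon>0$ was arbitrary, $z_n\to z^*$. □

**Remark 3.1.** In [3], the domains of $A_C$ and $A_Q$ are written as $C$ and $Q$, in which case (1.2) need not be defined. Theorem 3.1 also covers inverse strongly monotone operators given only on $C$ and $Q$, or on larger sets, whenever the iterates are defined.

Indeed, the Kirszbraun–Valentine theorem [18] states that a nonexpansive mapping from a nonempty subset of $H$ into $H$ has a nonexpansive extension to $H$. If $G$ is $\alpha$-ism on such a subset, then $I-2\alpha G$ is nonexpansive there and has an extension $V$. By (2.2), $(I-V)/(2\alpha)$ is an $\alpha$-ism extension of $G$. Extending $A_C$ and $A_Q$ in this way changes neither $\Phi$ nor the iterates.

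## 4. APPLICATIONS

The following special cases correspond to those considered in [3, Section 4].

### 4.1. Split variational inequalities and split feasibility

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1 with $B=A$, both sequences converge strongly to points of $\{x\in VI(C,A_C):Ax\in VI(Q,A_Q)\}$. If also $A_C=0$ and $A_Q=0$, this set is $C\cap A^{-1}(Q)$.*

*Proof.* In each case the stated set is $\Phi$. □

### 4.2. Constrained minimization

**Corollary 4.2.** *Under the hypotheses of Theorem 3.1 with $A_C=0$, both sequences converge strongly to minimizers over $C$ of $h(x)=\frac14(\|RAx\|^2+\|RBx\|^2)$.*

*Proof.* The function $h$ is nonnegative, and its zeros in $C$ form the nonempty set $\Phi$. □

## 5. EXAMPLES

Neither condition in (3.1) can be omitted. In both examples, $H_1=H_2=C=Q=\mathbb R$, $A=B=I$ and $A_Q=0$, so that $M=0$.

**Example 5.1.** Let $A_C=0$, $f=g=0$, $x_1=1$ and $\alpha_n,\beta_n\in(0,1)$. Then $x^*=0$ and $x_{n+1}=(1-\alpha_n\beta_n)x_n$. Hence $x_n\to x^*$ if and only if $\sum\alpha_n\beta_n=\infty$.

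**Example 5.2.** Let $A_C=I$, $\lambda_C=1$, $f=g\equiv1$ and $\alpha_n=\beta_n=\frac12$. Then $\Phi=\{0\}$ and $\sum\alpha_n\beta_n=\infty$. However, $x_{n+1}=\frac12x_n+\frac14$, so $x_n\to\frac12\notin\Phi$.
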